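# Random rates in tensor product space ANOVA with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In their discussion of Hoffmann and Lepski [12] (HL below), Brown and Lin [6] (BL below) contrasted two ways of modeling a function of $d$ variables. In an isotropic Sobolev space, a random normalizing factor (RNF) can attain the minimax rate of the submodel with interactions of order $s$ only if $s\ge d/2$. In a tensor product space (TPS) it does so for every $s\ge1$. The reason is the theorem of Lin [15] that the rates of TPS-ANOVA models agree up to logarithms. That theorem assumes a design density bounded above and below, and BL work with the uniform design. We ask how far their conclusion extends when the variables have an arbitrary joint distribution.

We work in white noise with a known design and measure loss in $L_2$ of that design. The dimension $d$ and the error probability $\alpha$ are fixed, and submodels contain all main effects. The answer depends on the fractional covering number $\kappa$ of the submodel, which equals $d/s$ for the model with all interactions up to order $s$. For tensor products of $H^m([0,1])$, with integer $m\ge1$, we prove that

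$$\text{full adaptation holds for every design if and only if }\kappa\le2 .$$

Thus the restriction $s\ge d/2$ returns. For these spaces we also determine all systems of rate exponents that a design can produce, and the exact worst-case exponent of the RNF. Finally, for Sobolev spaces on the real line, we show that full adaptation can fail by a power of $n$ under a multivariate $t$ design, although it holds under the product of the same marginals.

It is known that the size of an honest confidence ball is governed by an estimation rate and a testing rate; see HL, Cai and Low [7] and Robins and van der Vaart [17]. More recently, Cho and Liu [9] developed inference for individual TPS effects, and Aronow and Lopatto [1] obtained adaptive confidence sets in binary regression without smoothness of the design density. Our problem is to compare the two rates when the design determines both of them. We know of no earlier comparison of this kind.

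Several of our ideas come from other fields. Fractional covers, with product sets as extremal examples, appear in the counting problems of Friedgut and Kahn [11] and Atserias, Grohe and Marx [2]. Bennett and Tao [5] bound $L_p$ quasi-norms of a function by those of its marginals, and the inequality in our Theorem 2 is an operator relative of theirs. Bach [3] applied von Neumann entropy to tensor product kernels.

**2. Rates of convergence.** For $i\in[d]=\{1,\dots,d\}$, let $E_i$ be a separable Hilbert space of measurable real functions on a space $\mathcal X_i$. We assume that $E_i$ contains the constants and that $\sup|f|\le\|f\|_{E_i}$. Put $B=\max_i\|1\|_{E_i}$ and $E_u=\bigotimes_{i\in u}E_i$, with $E_\emptyset=\mathbb R$. By the *Sobolev case* we mean $E_i=H^m([0,1])$, with integer $m\ge1$ and squared norm $2\sum_{l=0}^m\int(f^{(l)})^2$.

A *model* is a family $M$ of subsets of $[d]$ that contains all singletons and is closed under taking subsets. Let $\Sigma$ be the unit ball of $E_{[d]}$, and let

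$$\Sigma(M)=\Big\{f\in\Sigma:\ f(x)=\sum_{u\in M}f_u(x_u),\ f_u\in E_u\Big\}.$$

A *design* is a probability measure $\mu$ on $\prod_i\mathcal X_i$. We observe

$$Y(g)=\int fg\,d\mu+n^{-1/2}W(g),\qquad g\in L_2(\mu),\tag{1}$$

where $W$ is standard Gaussian white noise on $L_2(\mu)$. If $\mu$ is the empirical measure of $n$ points, this is exactly Gaussian regression at those points, with unit variance.

Let $\varphi_n^2(M)$ be the minimax risk over $\Sigma(M)$ for the loss $\|\hat f-f\|_\mu^2$, and define $\varphi_n^2(\Sigma)$ likewise. Fix $0<\alpha\le1/4$. The optimal RNF rate $z_n(M)$ is the infimum of those $z$ for which an estimator $\hat f$ and a statistic $\rho>0$ satisfy

$$\sup_{f\in\Sigma}\mathbb E_f\,\rho^{-2}\|\hat f-f\|_\mu^2\le1,\qquad \inf_{f\in\Sigma(M)}\mathbb P_f(\rho\le z)\ge1-\alpha.\tag{2}$$

*Full adaptation* means $z_n(M)=O(\varphi_n(M))$.

HL also ask that $\rho$ never exceed the order of $\varphi_n(\Sigma)$. This costs only a constant. On the event $\rho>2\varphi_n(\Sigma)$, use a nearly minimax estimator and the factor $2\varphi_n(\Sigma)$; then multiply the resulting factor by $\sqrt2$.

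In $L_2(\mu)$, the sets $\Sigma(M)$ and $\Sigma$ are compact ellipsoids. Denote their squared semi-axes, in decreasing order, by $\lambda_k(M)$ and $\lambda_k(\Sigma)$. We define

$$a_n=\min_{r\ge0}\Big\{\lambda_{r+1}(M)+\frac rn\Big\},\qquad \psi_n^2=\min_{N\ge0}\Big\{\lambda_{N+1}(\Sigma)+\frac{\sqrt N}n\Big\}.\tag{3}$$

By considering the index at which the decreasing sequence crosses the increasing one, we have, within a factor of 2,

$$a_n\asymp\max_{k\ge1}\min\{\lambda_k(M),k/n\},\qquad \psi_n^2\asymp\max_{k\ge1}\min\{\lambda_k(\Sigma),\sqrt k/n\}.\tag{4}$$

The following lemma is known in substance [4, 12, 17]. We prove it because we need constants that do not depend on the design.

**Lemma 1.** *With constants depending only on $\alpha$, we have $\varphi_n^2(M)\asymp a_n$ and $z_n^2(M)\asymp a_n+\psi_n^2$.*

*Proof.* Let $r$ and $N$ attain the minima in (3), and put $b=a_n+\psi_n^2$. Let $V$ be spanned by the first $r$ axes of $\Sigma(M)$, and $V'$ by the first $N$ axes of $\Sigma$. Put $Z=(V+V')\ominus V$. Denoting projections by subscripts, define

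$$\hat f=Y_V,\qquad U=\|Y_Z\|_\mu^2-\frac{\dim Z}n,\qquad \rho^2=50(b+U_+).$$

The risk of $\hat f$ on $\Sigma(M)$ is at most $a_n$. For $f\in\Sigma$ and $\theta=\|f_Z\|_\mu^2$,

$$\mathbb E\|\hat f-f\|_\mu^2\le b+\theta,\qquad \mathbb EU=\theta,\qquad \operatorname{var}U=\frac{2\dim Z}{n^2}+\frac{4\theta}n\le2b^2+4b\theta .$$

If $\theta>b$, Chebyshev's inequality gives $\mathbb P(U<\theta/2)\le24b/\theta$. Hence $(b+\theta)\mathbb E(b+U_+)^{-1}\le50$, and this is also clear when $\theta\le b$. Since $\hat f$ and $U$ are independent, the first condition in (2) holds. On $\Sigma(M)$ we have $\theta\le b$, so $U\le b(1+\sqrt{6/\alpha})$ with probability at least $1-\alpha$. This proves the upper bounds.

Now suppose (2) holds. Markov's inequality gives

$$\begin{aligned}\mathbb P_f(\|\hat f-f\|_\mu>4\rho)&\le1/16&&\text{on }\Sigma,\\ \mathbb P_f(\rho\le z,\ \|\hat f-f\|_\mu\le4z)&\ge11/16&&\text{on }\Sigma(M).\end{aligned}$$

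Give $f$ independent symmetric coefficients $\pm h$ on the first $k$ axes of $\Sigma(M)$, where $100kh^2=\min\{\lambda_k(M),k/n\}$. Since $h\sqrt n\le0.1$, any estimator gets each sign wrong with probability at least $0.46$. It therefore gets at least $k/10$ signs wrong with probability at least $0.36>5/16$. Thus $\varphi_n^2(M)\ge0.46kh^2$ and $16z^2\ge kh^2/10$.

Next use the same kind of prior on the axes of $\Sigma$, with $kh^2=\min\{\lambda_k(\Sigma),\sqrt k/n\}$. The likelihood ratio of the mixture with respect to $\mathbb P_0$ has second moment $\cosh^k(nh^2)\le e^{1/2}$. The total variation distance is therefore below $0.41$. The event $\{\rho\le z,\ \|\hat f\|_\mu\le4z\}$ has $\mathbb P_0$-probability at least $11/16$. If $kh^2>64z^2$, its probability under the mixture would be at most $1/16$, a contradiction. The lower bounds now follow from (4). ∎

The lower bound uses the first condition in (2) only through coverage. It therefore applies equally to confidence balls with coverage $15/16$ on $\Sigma$.

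**3. Functional ANOVA formulations.** A *fractional cover* of $v\subset[d]$ is a system of weights $w_u\ge0$ such that $\sum_{u\ni i}w_u\ge1$ for every $i\in v$. The number $\kappa=\kappa(M)$ is the least total weight of a fractional cover of $[d]$ by members of $M$. For example, the model in BL with generators $\{1,2\},\{1,3\},\{2,3\}$ has $\kappa=3/2$, and the additive model has $\kappa=d$.

By moving excess weight from sets $u$ to $u\setminus\{i\}$, we can turn any cover of $[d]$ into a *fractional partition* of the same total weight, that is, one with $\sum_{u\ni i}w_u=1$ for all $i$. Write $y(u)=\sum_{i\in u}y_i$. Linear programming duality gives $y^*\in[0,\infty)^d$ with

$$\max_{u\in M}y^*(u)=1,\qquad y^*([d])=\kappa .$$

Let $\Phi_i(x_i)\in E_i$ represent evaluation at $x_i$, so that $\|\Phi_i(x_i)\|\le1$. We define

$$\Phi_u(x)=\bigotimes_{i\in u}\Phi_i(x_i),\qquad T_u=\int\Phi_u\Phi_u^*\,d\mu,\qquad T=T_{[d]}.$$

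Then $\operatorname{tr}T_u\le1$ and $\lambda_k(T)=\lambda_k(\Sigma)$. Also $T=J^*J$, where $J:E_{[d]}\to L_2(\mu)$ is the natural map. We write $s_k$ for singular values. Besides the min-max principle, we use the inequality $s_{k+l+1}(F+F')\le s_{k+1}(F)+s_{l+1}(F')$ and the following inequality for positive operators [16]:

$$\operatorname{tr}\Big(\sum_jF_j\Big)^p\le\sum_j\operatorname{tr}F_j^p,\qquad0<p\le1.\tag{5}$$

Regarding a function in $E_u$ as a function of more variables multiplies its norm by a number in $[1,B^d]$. Moreover, the decompositions $E_i=\mathbb R1\oplus1^\perp$ split the span of $\Sigma(M)$ into orthogonal components indexed by $u\in M$. These facts and (5) give

$$\max_{u\in M}\lambda_k(T_u)\le B^{2d}\lambda_k(M),\qquad \sum_k\lambda_k(M)^p\le\sum_{u\in M}\operatorname{tr}T_u^p\quad(0<p\le1).\tag{6}$$

For contractions $A_i$ on $E_i$, put $A_u=\bigotimes_{i\in u}A_i$ and $T_u^A=A_uT_uA_u^*$, again omitting the subscript $[d]$. Then $\lambda_k(T_u^A)\le\lambda_k(T_u)$. Let $\Pi_{u^c}$ project onto the closed range of $A_{u^c}$, and let

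$$\gamma_u=\prod_{i\notin u}\sup_{x_i}\|A_i\Phi_i(x_i)\|^2\le1 .$$

With $\operatorname{tr}_{u^c}$ denoting the partial trace over the variables outside $u$, we have

$$T^A\le\gamma_u\,T_u^A\otimes\Pi_{u^c},\qquad \operatorname{tr}_{u^c}T^A\le\gamma_u\,T_u^A.\tag{7}$$

Indeed, both inequalities hold for the rank-one integrands, which are tensor products. The first is a form of the reduction criterion for separable states [13].

For a positive operator $\sigma$ of trace one on a finite-dimensional $d$-fold tensor product, let $\sigma_u=\operatorname{tr}_{u^c}\sigma$ and $S(\sigma)=-\operatorname{tr}\sigma\log\sigma$. The strong subadditivity theorem of Lieb and Ruskai [14] states that

$$S(\sigma_{u\cup v})+S(\sigma_{u\cap v})\le S(\sigma_u)+S(\sigma_v).$$

It has the following known consequence; compare Carlen and Lieb [8].

**Lemma 2.** *For every fractional partition $w$ of $[d]$, we have $S(\sigma)\le\sum_uw_uS(\sigma_u)$.*

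*Proof.* For $i\in u$, strong subadditivity gives

$$S(\sigma_{[i]})-S(\sigma_{[i-1]})\le S(\sigma_{u\cap[i]})-S(\sigma_{u\cap[i-1]}).$$

Sum over $i\in u$, multiply by $w_u$ and sum over $u$. ∎

**3.1. General tensor product space model.** We first consider which models are fully adaptive for all designs.

**Theorem 1.**

(a) *Suppose $\kappa<2$, or two members of $M$ cover $[d]$. Then $z_n(M)\le C\varphi_n(M)$ for every design and every $n$, with $C$ depending only on $d$, $B$ and $\alpha$.*

(b) *In the Sobolev case the same holds whenever $\kappa\le2$, with $C$ depending only on $d$, $m$ and $\alpha$.*

(c) *If $\kappa>2$ and all the $E_i$ are infinite-dimensional, there is a design for which $\limsup_nz_n(M)/\varphi_n(M)=\infty$.*

For the model with all interactions up to order $s$, the criterion is therefore $s\ge d/2$, whatever the infinite-dimensional spaces $E_i$. Since the constants are uniform, (a) and (b) also apply to regression on arbitrary fixed designs with empirical loss. For general spaces we leave open the models with $\kappa=2$ in which no two members cover $[d]$.

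Put $\eta_r=\max_{u\in M}\lambda_{r+1}(T_u)$. The main step bounds the number of large eigenvalues of $T$, with no assumption on how the eigenvalues decay.

**Lemma 3.** *Let $r\ge1$ and $0<\delta\le1$. Let $A_i$ be contractions with $\gamma_u\le\gamma$ for all $u\in M$. Then*

$$s_k(JA^*)\le\big(d+\sqrt{\gamma/\delta}\,\big)\sqrt{\eta_r}\qquad\text{whenever }k>(2r)^\kappa r^{d\delta}.$$

*Proof.* We first reduce each factor to dimension at most $r$. Let $R_i$ project onto the $r$ leading eigenvectors of $T_{\{i\}}^A$, and put $A_i'=R_iA_i$. With $R_i$ acting on the $i$th factor, (7) gives

$$\|JA^*(I-R_i)\|^2=\|(I-R_i)T^A(I-R_i)\|\le\eta_r.$$

Since $I-R_1\cdots R_d=\sum_i(I-R_i)R_1\cdots R_{i-1}$, it follows that $\|JA^*-JA'^*\|\le d\sqrt{\eta_r}$. Passing from $A$ to $A'$ does not increase $\gamma_u$.

Fix $\lambda>\gamma\eta_r/\delta$. Let $P$ be the spectral projection of $T^{A'}$ for the eigenvalues at least $\lambda$, and let $K$ be its rank. It suffices to prove that $K\le(2r)^\kappa r^{d\delta}$. Assume $K\ge1$ and put $\sigma=P/K$, an operator on $\bigotimes_i\operatorname{range}R_i$.

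For $u\in M$, let $Q_u$ project onto the orthogonal complement of the $r$ leading eigenvectors of $T_u^{A'}$, and put $Q=Q_u\otimes I$. By (7),

$$\lambda QPQ\le QT^{A'}Q\le\gamma\eta_rI .$$

Thus $QPQ$ has norm at most $\delta$ and rank at most $K$, so $\operatorname{tr}(\sigma_uQ_u)\le\delta$. The $r$ largest eigenvalues of $\sigma_u$ therefore have total mass at least $1-\delta$. There are at most $r^{|u|}$ other nonzero eigenvalues. Splitting the entropy between these two groups gives

$$S(\sigma_u)\le\log2+\log r+\delta|u|\log r .$$

Apply Lemma 2 with a fractional partition of total weight $\kappa$ by members of $M$. Since $\sum_uw_u|u|=d$,

$$\log K=S(\sigma)\le\kappa\log(2r)+d\delta\log r .\qquad∎$$

*Proof of Theorem 1.* For (a) and (b) we show that, for some integer $C$,

$$\lambda_{Cr^2+1}(\Sigma)\le C\eta_r\qquad\text{for all }r\ge0.\tag{8}$$

By (3) and (6), this bounds $\psi_n^2$ by a constant times $a_n$, and Lemma 1 applies. The case $r=0$ holds because $\eta_0=1$. Let $r\ge1$.

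(a) If $\kappa<2$, use Lemma 3 with $A_i=I$, $\gamma=1$ and $\delta=(2-\kappa)/d$.

If two members cover $[d]$, then $u,u^c\in M$ for some $u$. Let $R$ and $R'$ project onto the $r$ leading eigenvectors of $T_u$ and $T_{u^c}$. By (7), $\|J-J(R\otimes R')\|\le2\sqrt{\eta_r}$. Since $R\otimes R'$ has rank at most $r^2$, (8) follows.

(b) Let $\Gamma_j$ be the orthogonal projection in $H^m([0,1])$ onto the span of the representers of the points $l/(m2^j)$, $0\le l\le m2^j$. A function $f$ orthogonal to this span has $m+1$ zeros in each closed dyadic interval of length $2^{-j}$. By Rolle's theorem, each of $f,\dots,f^{(m-1)}$ vanishes somewhere in that interval. Integrating $m$ times gives $\sup|f|\le2^{-j(m-1/2)}\|f^{(m)}\|_2$. Hence, with $t=2m-1$,

$$\operatorname{rank}\Gamma_j\le C2^j,\qquad \sup_x\|(I-\Gamma_j)\Phi_i(x)\|^2\le2^{-tj}.\tag{9}$$

Take $j=\lfloor d^{-1}\log_2r\rfloor$. For $v\subset[d]$, let $A=A^v$ have factors $I-\Gamma_j$ for $i\in v$ and $\Gamma_j$ for $i\notin v$. These $2^d$ projections sum to the identity.

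If $v\in M$, then (7) gives $T^A\le T_v^A\otimes\Pi_{v^c}$, and $\Pi_{v^c}$ has rank at most $Cr$. So at most $Cr^2$ singular values of $JA^v$ exceed $\sqrt{\eta_r}$.

If $v\notin M$, every $u\in M$ omits an element of $v$. By (9), Lemma 3 applies with

$$\gamma=\delta=2^{-tj}\le2^tr^{-t/d}.$$

Now $r^{d\delta}$ is bounded uniformly in $r$. So at most $Cr^2$ singular values of $JA^v$ exceed $(d+1)\sqrt{\eta_r}$. Adding the $2^d$ operators $JA^v$ proves (8).

(c) For $\ell\ge1$, choose $\lceil2^{\ell y_i^*}\rceil$ points of $\mathcal X_i$ with linearly independent representers. This is possible because the representers span a dense subspace of $E_i$. Let $\pi_\ell$ be uniform on the product grid, which has $N_\ell\ge2^{\ell\kappa}$ points. Under $\pi_\ell$, the $N_\ell$th eigenvalue $\tau_\ell$ of $T$ is positive.

Starting from $\epsilon_1=1/2$, choose increasing integers $n_\ell$ and weights $\epsilon_\ell$ recursively so that

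$$\sqrt{N_\ell}/n_\ell\le\epsilon_\ell\tau_\ell,\qquad \epsilon_{\ell+1}=\tfrac12\min(\epsilon_\ell,1/n_\ell).$$

Then $1/2\le\sum_\ell\epsilon_\ell\le1$. Let $\mu$ be the design proportional to $\sum_\ell\epsilon_\ell\pi_\ell$. By (4), $\psi_{n_\ell}^2\ge c2^{\ell\kappa/2}/n_\ell$.

On the other hand, $y^*(u)\le1$ for $u\in M$. Vanishing on the first $\ell$ grids therefore imposes at most $C2^\ell$ independent linear conditions on the span of $\Sigma(M)$. A function in $\Sigma(M)$ that satisfies them has $\|f\|_\mu^2\le2/n_\ell$. Thus $a_{n_\ell}\le C2^\ell/n_\ell$. Since $\kappa>2$, Lemma 1 completes the proof. ∎

**3.2. Sobolev tensor product space model.** We now find the size of the possible loss. Define the effective dimensions

$$D(u)=2m\inf\{p>0:\operatorname{tr}T_u^p<\infty\},\qquad D(M)=\max_{u\in M}D(u),\qquad D(\Sigma)=D([d]).$$

The function $D(u)$ is nondecreasing in $u$. By (6), $D(M)/(2m)$ is the exponent of convergence of the sequence $\lambda_k(M)$. Lemma 1 gives

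$$\varphi_n^2(M)\le n^{-2m/(2m+D(M))+o(1)},\qquad \psi_n^2\le n^{-2m/(2m+D(\Sigma)/2)+o(1)}.\tag{10}$$

By (4), the first exponent is attained along a subsequence, so $D(M)$ is the effective dimension in the sense of BL. We call the design *regular for $M$* if the first relation is an equality along the whole sequence. Again by (4), either relation is an equality if the corresponding dimension $D$ is positive and the corresponding squared semi-axes satisfy $\lambda_k\ge ck^{-2m/D}$ for all $k$.

For the uniform design, $D(u)=1$ for every nonempty $u$. The next theorem describes all the possibilities.

**Theorem 2.** *In the Sobolev case, every design has $0\le D(u)\le1$. The odds*

$$G(u)=\frac{D(u)}{1-D(u)}\in[0,\infty]$$

*satisfy $G(\emptyset)=0$ and, with the convention $0\cdot\infty=0$,*

$$G(v)\le\sum_uw_uG(u)\qquad\text{for every }v\text{ and every fractional cover }w\text{ of }v.\tag{11}$$

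*Conversely, every function from the subsets of $[d]$ to $[0,\infty]$ with these two properties arises from some design.*

*Proof of the inequalities.* Put $\Delta_0=\Gamma_0$ and $\Delta_j=\Gamma_j-\Gamma_{j-1}$. These are mutually orthogonal projections that sum to the identity. For a multi-index $j=(j_1,\dots,j_d)$, write $T_u^j$ for $T_u^A$ with $A_i=\Delta_{j_i}$. Write $|j|=\sum_ij_i$ and $j(u)=\sum_{i\in u}j_i$.

By (9), $T^j$ has rank at most $C2^{|j|}$ and trace at most $C2^{-t|j|}$. Apply (5) to the decomposition $JJ^*=\sum_jJ(\bigotimes_i\Delta_{j_i})J^*$, and then use Hölder's inequality. This gives

$$\operatorname{tr}T^p\le\sum_j\operatorname{tr}(T^j)^p\le C\sum_j2^{|j|(1-2mp)},\qquad0<p\le1.\tag{12}$$

For $p>1/(2m)$ the bound is finite and does not depend on the design. The same applies to each $T_u$, so $D(u)\le1$. Clearly $D(\emptyset)=0$.

To prove (11), replace each $u$ by $u\cap v$ and discard the variables outside $v$. By monotonicity we may then assume that $v=[d]$ and that $w$ is a fractional partition. We consider only sets with $w_u>0$, and may assume that $G(u)<\infty$ for all of them. Choose finite $g_u>G(u)$, and put

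$$\frac1{p_u}=2m\Big(1+\frac1{g_u}\Big),\qquad g=\sum_uw_ug_u .$$

Then $2mp_u>D(u)$, so $\|T_u\|_{p_u}=(\operatorname{tr}T_u^{p_u})^{1/p_u}$ is finite. The constants below may depend on these quantities, but not on $j$ or $k$.

Suppose $\lambda=\lambda_k(T^j)>0$. Let $\sigma$ be $1/k$ times the projection onto the $k$ leading eigenvectors of $T^j$. Since $k\lambda\sigma\le T^j$, (7) and (9) give

$$k\lambda\,\sigma_u\le C2^{-tj(u^c)}T_u^j .$$

Jensen's inequality gives $\log\|\sigma_u\|_p\ge(1/p-1)S(\sigma_u)$ for $0<p<1$. Taking $p_u$ quasi-norms in the preceding display, we obtain

$$\log(k\lambda)+\Big(t+\frac{2m}{g_u}\Big)S(\sigma_u)\le C-t\,j(u^c)\log2 .$$

Also $\sigma_{u^c}$ has rank at most $C2^{j(u^c)}$. Subadditivity of entropy therefore gives

$$\log k\le S(\sigma_u)+j(u^c)\log2+C .$$

Adding $t$ times the second inequality to the first eliminates $j$:

$$2mS(\sigma_u)\le g_u\{C-\log(k^{2m}\lambda)\}.$$

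By Lemma 2, $2m\log k\le g\{C-\log(k^{2m}\lambda)\}$. Thus, uniformly in $j$,

$$\lambda_k(T^j)\le Ck^{-1/q},\qquad q=\frac{g}{2m(1+g)} .$$

For $q<p'<p\le1$, it follows that

$$\operatorname{tr}(T^j)^p\le\|T^j\|^{p-p'}\operatorname{tr}(T^j)^{p'}\le C2^{-t|j|(p-p')}.$$

This is summable in $j$. The first inequality in (12) yields $D([d])\le g/(1+g)$, that is, $G([d])\le g$. Let $g_u$ decrease to $G(u)$. ∎

The converse uses mixtures of factorial designs. For $y\in[0,\infty)^d$, let $\pi_\ell$ be uniform on the product grid whose $i$th factor consists of the midpoints of $L_i=\lceil2^{\ell y_i}\rceil$ equal subintervals of $[0,1]$. Let $\mu_y$ be the design proportional to $\sum_{\ell\ge1}2^{-2m\ell}\pi_\ell$.

**Lemma 4.** *In the Sobolev case, the design $\mu_y$ has $G(u)=y(u)$ for every $u$. If $y(u)>0$, then $\lambda_k(T_u)\ge ck^{-2m/D(u)}$ for all $k$.*

*Proof.* The $u$-marginal of $\pi_\ell$ has $N\asymp2^{\ell y(u)}$ points. Take a smooth function $\chi$ supported in $(-1/2,1/2)$ with $\chi(0)=1$. At each of the $N$ points $\xi$, place the bump $\prod_{i\in u}\chi(L_i(x_i-\xi_i))$.

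These bumps are orthogonal in $E_u$, with squared norms at most $CN^{2m-1}$. They are also orthogonal in $L_2(\pi_\ell)$, with squared norms $1/N$. Consequently, under $\mu_y$,

$$\lambda_N(T_u)\ge c2^{-2m\ell}N^{-2m}.$$

If $y(u)>0$, taking the least $\ell$ with $2^{\ell y(u)}\ge k$ gives $\lambda_k(T_u)\ge ck^{-2m(1+1/y(u))}$. Hence $G(u)\ge y(u)$.

For the other direction, let $p<1/(2m)<q\le1$. Under $\pi_\ell$, the operator $T_u$ has rank at most $N$, and $\operatorname{tr}T_u^q\le C_q$ by (12). Hölder's inequality and (5) show that, under $\mu_y$,

$$\operatorname{tr}T_u^p\le C\sum_\ell2^{-2m\ell p}\,2^{\ell y(u)(1-p/q)} .$$

The series converges if $2mp>y(u)/(1+y(u))$ and $q$ is close enough to $1/(2m)$. Hence $G(u)\le y(u)$. ∎

*Proof of the converse in Theorem 2.* By (5) and monotonicity, the odds function of a finite mixture of designs is the maximum of their odds functions.

Given $G$, let $F=\{i:G(\{i\})<\infty\}$. By (11), $G$ is finite exactly on the subsets of $F$. For $v\subset F$, the least value of $\sum_uw_uG(u)$ over fractional covers of $v$ is $G(v)$. Duality therefore gives $y^v\ge0$, supported on $v$, such that $y^v(v)=G(v)$ and $y^v(u)\le G(u)$ for all $u$. This is the usual representation of a fractionally subadditive function [10].

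For $i\notin F$, consider the uniform distribution on the $i$th coordinate axis of the cube. Using $k$ disjoint bumps of width $1/k$ gives $\lambda_k(T_{\{i\}})\ge ck^{-2m}$, so its odds are infinite when $i\in u$. They are zero otherwise, because $T_u$ then has rank one. A mixture of these distributions and the designs $\mu_{y^v}$, $v\subset F$, has odds function $G$. ∎

We can now give the worst case for a prescribed rate in the submodel.

**Theorem 3.** *Consider the Sobolev case. Let $0<D\le1$, and put*

$$D^*=\frac{\kappa D}{1+(\kappa-1)D}.$$

*Every design with $D(M)=D$ satisfies*

$$D(\Sigma)\le D^*,\qquad z_n^2(M)\le n^{-2m/(2m+\max\{D,\,D^*/2\})+o(1)} .$$

*Some such design, regular for $M$, gives equality in both relations.*

*Suppose further that $\kappa>2$. If $D>(\kappa-2)/(2\kappa-2)$, full adaptation holds for every regular design with $D(M)=D$. If $D<(\kappa-2)/(2\kappa-2)$, there is a regular design with $D(M)=D$ for which $z_n(M)/\varphi_n(M)=n^{c+o(1)}$ with $c>0$.*

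*Proof.* By (11), $G([d])\le\kappa D/(1-D)$, which is equivalent to $D(\Sigma)\le D^*$. Lemma 1 and (10) then bound $z_n(M)$.

For $D<1$, take $\mu_y$ with $y=Dy^*/(1-D)$. By Lemma 4 and (6), it has $D(M)=D$ and $D(\Sigma)=D^*$, and both relations in (10) are equalities. For $D=1$, take the uniform design.

Finally, when $\kappa>2$, the sign of $D-D^*/2$ is that of $D-(\kappa-2)/(2\kappa-2)$. If it is positive and the design is regular, (10) gives $\psi_n=o(\varphi_n(M))$. If it is negative, the design just constructed loses a power of $n$. ∎

In particular, suppose just one variable has a density bounded below on an interval. Bumps in that interval give $\lambda_k(M)\ge ck^{-2m}$, so the design is regular with $D(M)=1$. The conclusion of BL then holds for every model, whatever the dependence among the variables.

**3.3. Student design.** The counterexamples above are discrete. On an unbounded domain, failure occurs with a familiar smooth density. Let $E_i$ consist of the functions $a+g$, with $a\in\mathbb R$ and $g\in H^m(\mathbb R)$ for an integer $m\ge1$, and give it the squared norm $2(a^2+\|g\|_{H^m}^2)$. We define effective dimensions as before. The relations (10) and the criterion for equality in them still apply.

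**Theorem 4.** *For these spaces, let $M$ consist of all sets of size at most $s$, where $1\le s\le d$. Let $\mu$ have density proportional to $(1+|x|^2/\nu)^{-(\nu+d)/2}$ on $\mathbb R^d$, where $\nu>0$. Put $D_l=\max\{1,\,2ml/(\nu+l)\}$. Then*

$$\varphi_n^2(M)=n^{-2m/(2m+D_s)+o(1)},\qquad z_n^2(M)=n^{-2m/(2m+\max\{D_s,\,D_d/2\})+o(1)} .$$

*The two exponents differ exactly when*

$$2s<d\qquad\text{and}\qquad\frac{sd}{d-2s}<\nu<d(m-1).$$

*If $\mu$ is replaced by the product of its one-dimensional marginals, full adaptation holds for all $s$ and $\nu$.*

*Proof.* Let $|u|=l\ge1$. The $u$-marginal is an $l$-variate $t$ distribution, with density comparable to $(1+|x_u|)^{-(\nu+l)}$. Restriction maps $E_u$ into the Sobolev tensor product space of any unit cube $\xi+[0,1]^l$, with norm bounded uniformly in $\xi$. Splitting the design over these cubes and using (5) and (12), we get

$$\operatorname{tr}T_u^p\le C_p\sum_{\xi\in\mathbb Z^l}(1+|\xi|)^{-p(\nu+l)},\qquad\frac1{2m}<p\le1 .$$

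The series converges for $p>l/(\nu+l)$, so $D(u)\le D_l$.

Conversely, disjoint bumps of unit width at the integer points of $[1,R]^l$ give $\lambda_{R^l}(T_u)\ge cR^{-(\nu+l)}$ for integers $R\ge1$. Bumps of width $1/k$ in one variable give $\lambda_k(T_u)\ge ck^{-2m}$. Together these yield $\lambda_k(T_u)\ge ck^{-2m/D_l}$ for all $k$. Hence $D(u)=D_l$, and both relations in (10) are equalities. Lemma 1 gives the two rates.

The exponents differ exactly when $D_d>2D_s$. This is equivalent to the pair of inequalities $\nu<d(m-1)$ and $\nu(d-2s)>sd$.

For the product design, $T=\bigotimes_iT_{\{i\}}$, so $\operatorname{tr}T^p=\prod_i\operatorname{tr}T_{\{i\}}^p$. Thus $D(\Sigma)=D(M)=D_1$. The lower bound for $l=1$ shows that this design is regular for $M$. By (10), $\psi_n=o(\varphi_n(M))$, and Lemma 1 gives full adaptation. ∎

For example, take the additive model with $m=2$, $d=4$ and $\nu=3$. Up to factors $n^{o(1)}$, the minimax risk is $n^{-4/5}$ for the additive model and $n^{-7/11}$ for the saturated model, and the optimal squared RNF rate is $n^{-7/9}$. With independent $t_3$ variables, all three are $n^{-4/5+o(1)}$.
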